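# Loopless SARAH Is Optimal on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loopless SARAH minimizes a smooth strongly convex finite sum with $O((n+\kappa)\log\frac1\varepsilon)$ gradients. In Euclidean space, acceleration improves on this rate. We show that over the class of Hadamard manifolds it cannot. Our main result is that every randomized first-order algorithm needs $\Omega(\kappa\log\frac1\varepsilon)$ queries, even for a single function that is globally smooth and globally strongly geodesically convex. Earlier lower bounds gave $\Omega(\kappa/\log\kappa)$ at constant accuracy and did not exclude an accelerated rate afterwards. We then determine the complexity of finite sums up to a universal constant, jointly in $n$, $\kappa$ and $\varepsilon$, and show that loopless SARAH attains it.

## 1 Introduction

We study the problem:

$$\min_{x\in\mathcal M}\left\{F(x):=\frac1n\sum_{i=1}^n f_i(x)\right\}\tag{1}$$

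on a complete Riemannian manifold $\mathcal M$. Along geodesics, each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$. The usual setting for geodesic convexity is that of Hadamard manifolds, which are complete, simply connected and nonpositively curved.

For $\mathcal M=\mathbb R^d$, El Hanchi [9] proved that the loopless version [17] of SARAH [20], called L-SARAH, has complexity $O((n+\kappa)\log\frac1\varepsilon)$. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$, which is optimal [16, 22]. El Hanchi also noted that his Lyapunov function, unlike those of SVRG and SAGA, gives no way to compare two trajectories. On a manifold this becomes an advantage. Curvature enters an analysis when different paths are compared, and the essential part of his argument looks only along the current step.

Riemannian SVRG has the guarantee $O((n+\zeta\kappa^2)\log\frac1\varepsilon)$, where $\zeta$ grows with the curvature and the diameter [24, 8]. Recursive estimators achieve $O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ without $\zeta$ [25, 8]. These results do not use convexity of the $f_i$. Riemannian SARAH was introduced in [14], where it was also analyzed for retraction-convex functions. Accelerated methods either pay a factor depending on $\zeta$ [15] or reach the Euclidean rate only after a transient phase [2].

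Some price for curvature is known to be necessary. In hyperbolic space, $\Omega(\kappa/\log\kappa)$ queries are needed to reach constant accuracy, with a noisy oracle [10] or for deterministic algorithms with an exact one [6]. These bounds were extended in [7, 11], and the Lipschitz case was recently settled [5, 23]. None of them multiplies $\kappa$ by $\log\frac1\varepsilon$. Indeed, in hyperbolic space the accelerated rate takes over near the minimizer. A complexity of $O(\kappa+\sqrt\kappa\log\frac1\varepsilon)$ on every Hadamard manifold therefore remained possible.

We rule this out by proving an $\Omega(\kappa\log\frac1\varepsilon)$ lower bound (Theorem 2). Gradient descent is thus optimal up to a constant among all randomized algorithms. Up to a factor $\log\kappa$, the bound survives when the oracle returns all derivatives and the dimension is only $\log\frac1\varepsilon$. For finite sums, we show that the complexity is of order:

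$$\mathcal C(n,\kappa,\varepsilon):=(n+\kappa)\left(1+\frac{\log(1/\varepsilon)}{\log(2+n/\kappa)}\right)\tag{2}$$

and that L-SARAH attains it (Theorems 1 and 3). The upper bound adapts known Euclidean arguments. The main contribution is the lower bound, which places a hard problem at each of $\Theta(\log\frac1\varepsilon)$ length scales and forces every algorithm to solve them in order.

## 2 Algorithm

Algorithm 1 is L-SARAH with steps taken along geodesics, as in [8]. We write $P_k$ for parallel transport along the geodesic used in step $k$.

**Algorithm 1: Riemannian L-SARAH**

> **Parameters:** step size $\alpha>0$, refresh probability $q\in(0,1]$
> **Initialization:** $x_0\in\mathcal M$, $v_0=\nabla F(x_0)$
> **for** $k=0,1,2,\dots$ **do**
> &emsp; $x_{k+1}=\exp_{x_k}(-\alpha v_k)$
> &emsp; with probability $q$, refresh: $v_{k+1}=\nabla F(x_{k+1})$
> &emsp; otherwise, draw $i$ uniformly from $[n]$ and set $v_{k+1}=P_kv_k+\nabla f_i(x_{k+1})-P_k\nabla f_i(x_k)$
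> **end**

## 3 Assumptions & inequalities

All functions are $C^2$, and $\nabla^2$ denotes the Riemannian Hessian. We impose the three assumptions of [9] on all of $\mathcal M$.

**Assumption 1.** $\nabla^2F\succeq\mu I$.

**Assumption 2.** $\nabla^2f_i\succeq0$ *for all* $i\in[n]$.

**Assumption 3.** $\nabla^2f_i\preceq LI$ *for all* $i\in[n]$.

Restricting $F$ to geodesics shows that it has a unique minimizer $x^*$, with value $F^*$, and that:

$$2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2\le2L(F(x)-F^*),\qquad \mu\operatorname{dist}(x,x^*)\le\|\nabla F(x)\|\tag{3}$$

An algorithm knows $\mathcal M$, $x_0$ and all parameters, and may be randomized. A *first-order query* is an arbitrary pair $(i,x)$, answered by $f_i(x)$ and $\nabla f_i(x)$. A *local query* is answered by the germ of $f_i$ at $x$, which determines all its derivatives there.

We call $x$ *$\varepsilon$-accurate* if $\|\nabla F(x)\|^2\le\varepsilon\|\nabla F(x_0)\|^2$, and *weakly $\varepsilon$-accurate* if:

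$$F(x)-F^*\le\frac{\varepsilon}{2\mu}\|\nabla F(x_0)\|^2$$

By (3), weak accuracy follows from accuracy, and also from $F(x)-F^*\le\varepsilon(F(x_0)-F^*)$. We prove lower bounds for weak accuracy, so they cover both criteria.

The upper bound rests on the fact that cocoercivity holds along each step.

**Lemma 1.** *Let $\delta_i:=\nabla f_i(x_{k+1})-P_k\nabla f_i(x_k)$. Then $\|\delta_i\|^2\le-\alpha L\langle\delta_i,P_kv_k\rangle$ and $\|\delta_i\|\le\alpha L\|v_k\|$.*

*Proof of Lemma 1.* Integrating the Hessian in a parallel frame along the step gives $\delta_i=-\alpha HP_kv_k$, where $H$ is symmetric and $0\preceq H\preceq LI$. Both claims follow from $H^2\preceq LH\preceq L^2I$. □

## 4 Convergence Analysis

We remove the distance term from the Lyapunov function of [9], as is also done in the Euclidean analysis of [4]:

$$T^k:=F(x_k)-F^*+\frac\alpha qW_k,\qquad W_k:=\|\nabla F(x_k)-v_k\|^2+\alpha L\|v_k\|^2$$

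**Theorem 1.** *Let Assumptions 1–3 hold on any complete Riemannian manifold.*

*(a) If $\alpha\le\frac1{4L}$, then $\mathbb E[T^k]\le(1-\rho)^kT^0$ with $\rho=\min\{\frac{\alpha\mu}4,\frac q2\}$.*

*(b) Let $q=1/(n+16\kappa)$ and $\alpha=\sqrt{q/(\mu L)}$. The iterate at refresh number $\lceil4\log(3/\varepsilon)/\log(2+n/\kappa)\rceil$ is $\varepsilon$-accurate with probability at least $2/3$. The expected number of queries is $O(\mathcal C(n,\kappa,\varepsilon))$.*

Part (a), with $q=1/n$ and $\alpha=1/(4L)$, needs no knowledge of $\mu$. The gain of $\log(n/\kappa)$ in part (b) was found for Euclidean methods in [13].

### 4.1 Useful Lemma

The following estimates are the Riemannian versions of those in [20, 9].

**Lemma 2.** *Let $\alpha L\le1/4$. Conditional on the past and on no refresh in step $k$, we have $\mathbb E[W_{k+1}]\le W_k$. Moreover:*

$$F(x_{k+1})\le F(x_k)-\frac\alpha2\|\nabla F(x_k)\|^2+\frac\alpha2\|\nabla F(x_k)-v_k\|^2-\frac{3\alpha}8\|v_k\|^2\tag{4}$$

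*Proof of Lemma 2.* Let $D=\frac1n\sum_i\|\delta_i\|^2$. The new error $\nabla F(x_{k+1})-v_{k+1}$ is the transported old error plus the centered vector $\mathbb E[\delta_i]-\delta_i$. Its expected squared norm therefore grows by at most $D$. Lemma 1 gives:

$$\mathbb E\|v_{k+1}\|^2\le\|v_k\|^2-\left(\frac2{\alpha L}-1\right)D\le\|v_k\|^2-\frac D{\alpha L}$$

This proves the first claim. Smoothness along the step gives $F(x_{k+1})\le F(x_k)-\alpha\langle\nabla F(x_k),v_k\rangle+\frac{\alpha^2L}2\|v_k\|^2$, and polarization yields (4). □

### 4.2 Proof of Theorem 1

Write $g_k=\|\nabla F(x_k)\|$.

(a) Lemma 1 gives $g_{k+1}\le g_k+\frac14\|v_k\|$, so $g_{k+1}^2\le\frac32g_k^2+\frac3{16}\|v_k\|^2$. Conditional on the past, Lemma 2 gives $\mathbb E[W_{k+1}]\le(1-q)W_k+\frac q4g_{k+1}^2$. Combining these with (4):

$$\mathbb E[T^{k+1}]\le F(x_k)-F^*-\frac\alpha8g_k^2+\left(1-\frac q2\right)\frac\alpha qW_k$$

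By (3), the right-hand side is at most $(1-\rho)T^k$.

(b) Consider the trajectory with refreshes suppressed, and let $\Delta_k=\mathbb E[F(x_k)]-F^*$. Lemma 2 gives $\mathbb E[W_k]\le\alpha Lg_0^2$ and $\Delta_1\le\Delta_0$, as well as:

$$\mathbb E[g_k^2]\le\frac2\alpha(\Delta_k-\Delta_{k+1})+\alpha Lg_0^2$$

The index $N\ge1$ of the first refreshed iterate is independent of this trajectory, and $\mathbb P(N=k)=q(1-q)^{k-1}$ is nonincreasing in $k$. Summing by parts and using (3):

$$\mathbb E[g_N^2]\le\frac{2q}\alpha\Delta_0+\alpha Lg_0^2\le2\sqrt{q\kappa}\,g_0^2\le(2+n/\kappa)^{-1/4}g_0^2$$

We repeat this bound from each refresh to the next and apply Markov's inequality. Each such period uses at most $n+2/q$ queries in expectation. □

## 5 Lower Bound

Our main result concerns a single function.

**Theorem 2.** *There are universal constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/40000$. In each case below, there are a Hadamard manifold $\mathcal M$ with sectional curvature in $[-1,0]$, a point $x_0$, and a random $C^\infty$ function $F$ with:*

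$$\mu I\preceq\nabla^2F\preceq LI\ \text{ on }\mathcal M,\qquad\operatorname{dist}(x_0,x^*)\le\kappa/\sqrt\varepsilon$$

*such that any algorithm has probability at most $1/10$ of returning a weakly $\varepsilon$-accurate point after fewer than $N$ queries.*

*(a) For first-order queries, $N=c\,\kappa\log\frac1\varepsilon$ and $\dim\mathcal M=O(\kappa^3\log\frac1\varepsilon)$.*

*(b) For local queries, $N=c\,\frac{\kappa}{\log\kappa}\log\frac1\varepsilon$ and $\dim\mathcal M\le\log\frac1\varepsilon$.*

Together with a Euclidean construction for large $n$, it shows that Theorem 1(b) cannot be improved.

**Theorem 3.** *Let $n\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/40000$. There is a Hadamard manifold on which the following holds. Any first-order algorithm that is weakly $\varepsilon$-accurate with probability at least $2/3$ on every instance satisfying Assumptions 1–3 makes $\Omega(\mathcal C(n,\kappa,\varepsilon))$ queries in expectation on some instance.*

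### 5.1 Useful Lemmas

We begin with a randomized form of the classical tridiagonal lower bound [19]. The reduction from adaptive queries to a block Krylov space follows an idea of [3].

**Lemma 3.** *Let $\lambda\in(0,1)$, $m=\frac{1+\lambda}{1-\lambda}$ and $K\ge1$. There is a random quadratic $h(y)=\langle y-y^*,A(y-y^*)\rangle$ on $\mathbb R^{100K^3}$, with $I\preceq A\preceq m^2I$ and $h(0)=1$, such that the following holds. For any first-order algorithm, with probability at least $74/75$, each of its first $K$ queries satisfies $h(y)\ge\lambda^{2(K-1)}/4$.*

*Proof of Lemma 3.* Let $\Sigma=(\lambda^{|j-k|})_{j,k\le K}$. Its inverse is tridiagonal. Its spectrum lies in $[1/m,m]$, the range of its Toeplitz symbol. Set $A_0=m\Sigma^{-1}$ and $z^*=\Sigma e_1/\sqrt m$. Fix a unit vector $e\in\mathbb R^{100K^2}$, and on $K\times100K^2$ matrices define:

$$h_0(Z)=\operatorname{tr}\left[(Z-z^*e^\top)^\top A_0(Z-z^*e^\top)\right],\qquad\nabla h_0(Z)=2A_0Z-2\sqrt m\,e_1e^\top$$

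Let $h=h_0\circ U$, where $U$ is a Haar-distributed linear isometry. The bounds on $A$ and the identity $h(0)=1$ are immediate.

We reveal $U$ gradually. After $k$ queries $y_1,\dots,y_k$, it is revealed on the span $V_k$ of the queries and their gradients, and this determines all answers so far. Conditional on what has been revealed, $U$ is a uniform isometry from $V_k^\perp$ to $(UV_k)^\perp$. The image of the new component of $y_k$ can therefore be generated by projecting a fresh standard Gaussian matrix $G_k$ onto $(UV_{k-1})^\perp$ and rescaling. Thus:

$$Z_k:=Uy_k\in UV_{k-1}+\mathbb RG_k,\qquad UV_k=UV_{k-1}+\operatorname{span}\{Z_k,\nabla h_0(Z_k)\}$$

Let $\bar e$ be the component of $e$ orthogonal to all $K^2$ rows of $G_1,\dots,G_K$. Since $\mathbb E[1-\|\bar e\|^2]=1/100$, we have $\|\bar e\|^2\ge1/4$ with probability at least $74/75$.

We have $G_k\bar e=0$ and $A_0$ is tridiagonal. By induction, $Z_k\bar e$ is supported on the first $k-1$ coordinates, and $Z\bar e$ is supported on the first $k$ for all $Z\in UV_k$. For $k\le K$, the vector $v=(Z_k-z^*e^\top)\bar e/\|\bar e\|$ therefore has last coordinate $v_K=-\lambda^{K-1}\|\bar e\|/\sqrt m$. By Cauchy–Schwarz:

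$$h(y_k)\ge\langle v,A_0v\rangle\ge\frac{v_K^2}{(A_0^{-1})_{KK}}=\lambda^{2(K-1)}\|\bar e\|^2\qquad\square$$

We next build the problem used at a single scale. Fix $\tau\ge24$. Let $\mathbb H$ be a hyperbolic space of curvature $-1$, with coordinates $(t,y)$, metric $dt^2+e^{2t}\|dy\|^2$ and origin $o=(0,0)$. A *key* is a $C^\infty$ function $\varphi:\mathbb H\to\mathbb R$ such that:

$$\varphi(o)\le1,\qquad\|\nabla\varphi\|\le9,\qquad-\frac1{50\tau}I\preceq\nabla^2\varphi\preceq16I$$

and $\varphi(p)\le-\tau$ at some point $p$ with $\operatorname{dist}(o,p)\le2\tau$. A random key is *$K$-hard* if any algorithm has probability at most $1/20$ of querying a point with $\varphi<-\tau/4$ among its first $K$ queries.

**Lemma 4.** *In dimension $O(\tau^3)$, there is a random convex key that is $\lfloor\tau/5\rfloor$-hard for first-order queries.*

*Proof of Lemma 4.* Take $h$ from Lemma 3 with $\lambda=1/3$ and $K=\lfloor\tau/5\rfloor$, so that $I\preceq A\preceq4I$. Define:

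$$\varphi(t,y)=-t+4\log(1+u/4),\qquad u=e^{2t}h(y)$$

Then $\varphi(o)\le1$. Since $\|y^*\|\le1$, the point $p=(\tau,y^*)$ is within distance $\tau+1$ of $o$, and $\varphi(p)=-\tau$.

Along a unit-speed geodesic, put $w=e^t\dot y$ and $\xi=e^t(y-y^*)$. The geodesic equations are $\ddot t=\|w\|^2$ and $\dot w=-\dot tw$, with $\dot t^2+\|w\|^2=1$. They imply $\dot\xi=\dot t\xi+w$ and $\ddot\xi=\xi$. Set:

$$a=\langle w,Aw\rangle,\qquad b=\frac{\langle\xi,Aw\rangle}{\sqrt u},\qquad\sigma=\dot t\sqrt u,\qquad\theta=\frac u{4+u}$$

with $b=0$ if $u=0$. We have $b^2\le a$, $\|w\|^2\le a\le4\|w\|^2$ and $(1-\theta)\sqrt u\le1$. Differentiating $u=\langle\xi,A\xi\rangle$:

$$\dot u=2\sqrt u(\sigma+b),\qquad\ddot u=2u\|w\|^2+4\sigma^2+4\sigma b+2a$$

Since $(1-\theta)u=4\theta$, it follows that:

$$\begin{aligned}\dot\varphi&=(8\theta-1)\dot t+2(1-\theta)\sqrt u\,b\\ \ddot\varphi&=-\|w\|^2+(1-\theta)\ddot u-\tfrac14(1-\theta)^2\dot u^2\\&=(8\theta-1)\|w\|^2+2(1-\theta)a-b^2+\big(2(1-\theta)\sigma+(1-2\theta)b\big)^2\end{aligned}$$

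The first line gives $|\dot\varphi|\le7|\dot t|+4\|w\|\le9$. In the last line, $8\theta\|w\|^2\ge2\theta a$ gives $\ddot\varphi\ge2a-b^2-\|w\|^2\ge0$. The final square is at most $8\dot t^2+2b^2$, so $\ddot\varphi\le7\|w\|^2+8\dot t^2+b^2\le11$. Hence $\varphi$ is a convex key.

A query to $\varphi$ can be answered with one query to $h$. Moreover:

$$\varphi(t,y)\ge\log\big(e^{-t}+e^th(y)\big)\ge\log\big(2\sqrt{h(y)}\big)$$

By Lemma 3, with probability at least $74/75$ the first $K$ queries all have $\varphi\ge-K\log3\ge-\tau/4$. □

The second key uses the exponential growth of the hyperbolic plane, as in [10, 6].

**Lemma 5.** *For large $\tau$, there is a random key on the hyperbolic plane that is $\Omega(\tau/\log\tau)$-hard for local queries.*

*Proof of Lemma 5.* Use half-plane coordinates $(y,s)$ with $s=e^{-t}$. For $z\in\mathbb R$, the Busemann function $B_z=\log\big(((y-z)^2+s^2)/s\big)$ satisfies $\|\nabla B_z\|=1$ and $0\preceq\nabla^2B_z\preceq I$.

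Let $\beta=c_0/\tau$ for a small universal constant $c_0$, and let $Q=\lfloor\tau/(8\log(1/\beta))\rfloor$. Draw independent uniform signs $\omega_1,\omega_2,\dots$ and put $z_k=\sum_{i\le k}\omega_i\beta^i$. Let $d_k$ be the Euclidean distance to $(z_k,0)$, and let $D_k=\{d_k\le\beta^k/2\}$. Then $D_{k+1}\subset\{d_k<\beta^k/4\}$, and different values of $(\omega_1,\dots,\omega_k)$ give disjoint sets $D_k$.

Fix a smooth cutoff $\chi$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. Define:

$$\varphi=B_{z_1}+\sum_{k=1}^{Q-1}\chi(d_k^2/\beta^{2k})\,(B_{z_{k+1}}-B_{z_k})$$

Away from the annuli $\beta^k/4\le d_k\le\beta^k/2$ with $k<Q$, this is locally a Busemann function. On the $k$-th annulus it is $B_{z_k}$ plus a correction. After the isometry $(y,s)\mapsto(y-z_k,s)/\beta^k$, the correction is:

$$\chi(y^2+s^2)\log\frac{(y-\omega_{k+1}\beta)^2+s^2}{y^2+s^2},\qquad\frac1{16}\le y^2+s^2\le\frac14$$

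Its value and its first two Euclidean derivatives are $O(\beta)$. Since $s\le1$, so are its hyperbolic gradient and Hessian. We choose $c_0$ so that the value, gradient and Hessian all have norm at most $1/(50\tau)$. Also, $\varphi(o)=\log(1+\beta^2)\le1$. The point $(y,s)=(z_Q,e^{-\tau})$ lies in $D_Q$, has $\varphi=-\tau$, and is within distance $\tau+1$ of $o$. So $\varphi$ is a key.

At a point outside $D_Q$, let $k\le Q$ be the first index with $d_k\ge\beta^k/4$. Then:

$$\varphi\ge B_{z_k}-1\ge\log d_k-1\ge-\tau/8-3\ge-\tau/4$$

It remains to show that $D_Q$ is hard to find. A query point determines a longest sign string whose half-disc contains it. Extend this string to an infinite one by $+1$ signs. We answer by revealing the unknown signs of $\omega$ in order, stopping at the first one, say $\omega_k$, that differs from the string. The point then lies outside $D_k$, where $\varphi$ depends only on $\omega_1,\dots,\omega_k$. The revealed signs thus determine the germ.

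Each query reveals two signs on average. By Markov's inequality, $\lfloor Q/40\rfloor$ queries reveal at most $Q$ signs with probability at least $19/20$. In that event, they all lie outside $D_Q$. □

No function on $\mathbb H$ is both globally smooth and globally strongly convex [7]. We remove this obstruction by changing the metric far from the origin.

**Lemma 6.** *In each dimension at least $2$, there is a Hadamard manifold $\mathcal N$ with curvature in $[-1,0]$ and a point $o$ whose ball of radius $100\tau$ is isometric to a hyperbolic ball. With $r=\operatorname{dist}(o,\cdot)$, we have on all of $\mathcal N$:*

$$2I\preceq\nabla^2r^2\preceq(200\tau+4)I,\qquad0\preceq\nabla^2\sqrt{1+r^2}\preceq2I$$

*Proof of Lemma 6.* Let $\nu:[0,\infty)\to[0,1]$ be smooth, equal to $1$ up to $100\tau$ and to $0$ beyond $100\tau+1$. Let $\psi''=\nu\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Take the metric $dr^2+\psi(r)^2g_{\mathrm{sphere}}$. It is complete, and $\psi=\sinh$ up to $100\tau$.

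Its sectional curvatures lie between $-\psi''/\psi$ and $(1-\psi'^2)/\psi^2$, and $\nabla^2(r^2/2)$ has eigenvalues $1$ and $r\psi'/\psi$ (see [21]). We have $\psi'\ge1$ and $(\psi'^2-\psi^2)'\le0$. Hence $1\le\psi'^2\le1+\psi^2$, and the curvature lies in $[-1,0]$.

These inequalities and the convexity of $\psi$ give $1\le r\psi'/\psi\le1+r$. Beyond $100\tau+1$, the function $\psi$ is affine and $r\psi'/\psi$ is nonincreasing, which proves the first Hessian bound. The Hessian of $\sqrt{1+r^2}$ has eigenvalues $(1+r^2)^{-3/2}$ and $(r\psi'/\psi)/\sqrt{1+r^2}$, which proves the second. □

### 5.2 Proof of Theorem 2

By scaling $F$, we may assume $\mu=1$. Set:

$$\tau=\frac\kappa{25000},\qquad\eta=\frac1{200},\qquad J=\left\lfloor\frac{\log(1/\varepsilon)}{\log40000}\right\rfloor\ge1$$

so that $\varepsilon\le\eta^{2J}$. Let $\varphi_1,\dots,\varphi_J$ be independent $K$-hard keys, from Lemma 4 in case (a) and from Lemma 5 in case (b). We regard them as functions on the hyperbolic ball of $\mathcal N$.

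**Construction.** Let $\mathcal M=\mathcal N^J$, with the metric of the $j$-th factor multiplied by $\eta^{2(j-1)}$. This is a Hadamard manifold. Write $x=(x^{(1)},\dots,x^{(J)})$, $r_j=r(x^{(j)})$ and $x_0=(o,\dots,o)$.

A plain sum of the keys could be minimized in all factors at once. We prevent this with nested maxima, in the spirit of the max-type constructions of [18].

Let $\Theta''$ be a smooth even probability density supported in $(-1,1)$ and bounded by $1$, with $\Theta=0$ on $(-\infty,-1]$. Define $\operatorname{smax}(a,b)=b+\Theta(a-b)$. This function is nondecreasing in each argument, lies between $\max(a,b)$ and $\max(a,b)+1$, and equals $\max(a,b)$ when $|a-b|\ge1$. Along a curve:

$$\frac{d^2}{ds^2}\operatorname{smax}(a,b)=\Theta'\ddot a+(1-\Theta')\ddot b+\Theta''(\dot a-\dot b)^2\tag{5}$$

Put $\bar\varphi_j=\operatorname{smax}(\varphi_j(x^{(j)}),-\tau)$ and $M_0=-\tau$. Define recursively:

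$$G_j=10\sqrt{1+r_j^2}+100\left(M_{j-1}+\frac\tau4\right)+4,\qquad M_j=\begin{cases}\operatorname{smax}(\bar\varphi_j,G_j)&\text{if }r_j<100\tau\\G_j&\text{otherwise}\end{cases}$$

The objective is:

$$F(x)=\sum_{j=1}^J\eta^{2(j-1)}\left(12\tau M_j(x)+r_j^2\right)\tag{6}$$

We have $-\tau\le\bar\varphi_j\le9r_j+2$. If $M_{j-1}\ge-\tau$ and $r_j\ge75\tau$, then $G_j\ge9r_j+4$, so $M_j=G_j$. By induction, each $M_j$ is $C^\infty$ on $\mathcal M$ and at least $-\tau$.

The inequality $G_j\ge9r_j+4$ also holds whenever $M_{j-1}\ge-\tau/4$. Applying this repeatedly gives the central property of the construction:

$$M_{j-1}(x)\ge-\tau/4\quad\Longrightarrow\quad M_i=G_i>0\ \text{ near }x\text{ for all }i\ge j\tag{7}$$

At such a point, the germ of $F$ does not depend on $\varphi_j,\dots,\varphi_J$.

**Smoothness and strong convexity.** Take a unit-speed geodesic of $\mathcal M$. Its $j$-th coordinate is a geodesic of $\mathcal N$ with some speed $\ell_j$, and $\sum_j\eta^{2(j-1)}\ell_j^2=1$. Let $u_0=0$ and $u_j=\ell_j+100u_{j-1}$. Since $100\eta=1/2$, the triangle inequality in $\mathbb R^J$ gives:

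$$\sum_{j=1}^J\eta^{2(j-1)}u_j^2\le4\tag{8}$$

We claim that:

$$|\dot M_j|\le10u_j,\qquad-\frac{u_j^2}{50\tau}\le\ddot M_j\le500u_j^2\tag{9}$$

This is trivial for $j=0$. By (5) and the definition of a key, $|\dot{\bar\varphi}_j|\le9\ell_j$ and $-\ell_j^2/(50\tau)\le\ddot{\bar\varphi}_j\le97\ell_j^2$. By Lemma 6 and the induction hypothesis, $|\dot G_j|\le10u_j$ and:

$$-\frac{u_j^2}{50\tau}\le\ddot G_j\le20\ell_j^2+50000u_{j-1}^2\le25u_j^2$$

Now $\dot M_j$ is a convex combination of $\dot{\bar\varphi}_j$ and $\dot G_j$. Equation (5) gives the lower bound on $\ddot M_j$, and the upper bound $(97+19^2)u_j^2$. This proves (9).

Combining (8), (9) and Lemma 6:

$$1\le2-\frac{48}{50}\le\ddot F\le24000\tau+200\tau+4\le\kappa$$

At $x_0$, the terms $r_j^2$ have zero gradient. Cauchy–Schwarz then gives:

$$\|\nabla F(x_0)\|\le\frac{240\tau}{\sqrt{1-\eta^2}}\le250\tau\tag{10}$$

**Accurate points satisfy $M_J<-\tau/4$.** Suppose that $M_J(x)\ge-\tau/4$, and let $j\ge1$ be the first index with $M_j(x)>-\tau/2$. Replace $x^{(j)}$ by the point $p$ of the key $\varphi_j$. Since $M_{j-1}\le-\tau/2$, we now have:

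$$G_j\le10(2\tau+1)-25\tau+4\le-\tau,\qquad\bar\varphi_j\le-\tau+1,\qquad M_j\le-\tau+2$$

The earlier terms of (6) are unchanged. The later ones do not increase, because $M_i$ is nondecreasing in $M_{i-1}$. Using $\tau\ge24$ and then (10):

$$F(x)-F^*\ge\eta^{2(j-1)}\left[12\tau\left(\frac\tau2-2\right)-4\tau^2\right]\ge\eta^{2(J-1)}\tau^2\ge40000\,\varepsilon\tau^2>\frac\varepsilon2\|\nabla F(x_0)\|^2$$

So $x$ is not weakly $\varepsilon$-accurate.

**The keys must be solved in order.** Fix the random seed of the algorithm, and count its output as a final query. Let $t_j$ be the index of the first query with $M_j<-\tau/4$, or $\infty$ if there is none. Then $t_0=1$, and (7) gives $t_j\ge t_{j-1}$. By (7) again, $t_{j-1}$ and the queries up to and including number $t_{j-1}$ are determined by $\varphi_1,\dots,\varphi_{j-1}$.

Condition on these keys and suppose $t_{j-1}<\infty$. We obtain an algorithm for the independent key $\varphi_j$ by continuing the run from query $t_{j-1}$. At a query $x$, it queries $\varphi_j$ at $x^{(j)}$, or at $o$ if $r_j\ge100\tau$. It then computes the answer for $F$ as if $M_i=G_i$ for all $i>j$.

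By (7), every answer before query $t_j$ is correct. At query $t_j$, we have $r_j<100\tau$ and $\varphi_j(x^{(j)})\le M_j<-\tau/4$. Since the key is $K$-hard:

$$\mathbb P(t_j<t_{j-1}+K)\le1/20$$

By Markov's inequality, with probability at least $9/10$ this event occurs for at most $J/2$ indices $j$. In that case $t_J\ge1+KJ/2$, so a weakly accurate output must be preceded by at least $KJ/2$ queries. Lemmas 4 and 5 give the stated values of $N$ and of the dimension.

Finally, multiply both the metric and $F$ by $\eta^{-2(J-1)}$. This preserves the Hessian bounds and the notion of accuracy, and brings the curvature into $[-1,0]$. By (3) and (10), the distance from $x_0$ to $x^*$ becomes at most $250\tau\eta^{-(J-1)}\le\kappa/\sqrt\varepsilon$. □

### 5.3 Proof of Theorem 3

It suffices to find a random instance on which any algorithm has probability at most $1/10$ of succeeding with fewer than $N=\Omega(\mathcal C)$ queries. An algorithm with success probability $2/3$ then makes at least $N/2$ queries on average.

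If $\kappa\ge\kappa_0n$, take every $f_i$ equal to the function of Theorem 2(a). In this regime $\mathcal C=O(\kappa\log\frac1\varepsilon)$, so we are done.

If $\kappa<\kappa_0n$, we use a separable Euclidean instance. Such instances go back to [1, 16], and bounds of this form were proved in [13, 12] for restricted classes of algorithms. Lemma 3 removes the restriction.

Let $m^2=1+\min\{1,(\kappa-1)/n\}$ and $\lambda=\frac{m-1}{m+1}$. Then $\lambda\ge(m^2-1)/6$, so $\log(1/\lambda)\le5\log(2+n/\kappa)$. Let $K\ge1$ be the largest integer with $\lambda^{2(K-1)}>32\varepsilon$. Since $\lambda^{2K}\le32\varepsilon\le\sqrt\varepsilon$, we have $nK=\Omega(\mathcal C)$.

Take independent quadratics $h_1,\dots,h_n$ from Lemma 3, acting on separate blocks of $x$. Let $x_0=0$ and:

$$f_i(x)=\frac\mu2\|x\|^2+\frac{n\mu}2\left(h_i(x^{(i)})-\|x^{(i)}\|^2\right),\qquad F(x)=\frac\mu2\sum_{i=1}^nh_i(x^{(i)})$$

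Assumptions 1–3 hold, $F^*=0$, and $\|\nabla F(0)\|^2/(2\mu)\le\mu n$.

Count the output as a final query to every block, and apply Lemma 3 to each block conditionally on the others. By Markov's inequality, with probability at least $9/10$ its conclusion fails for fewer than $n/4$ blocks. If the algorithm makes fewer than $nK/2$ queries, then more than $n/2$ blocks receive at most $K-1$ of them. At the output, at least $n/4$ blocks therefore have $h_i>8\varepsilon$. Hence $F-F^*>\mu n\varepsilon$, and the output is not weakly $\varepsilon$-accurate. □

## 6 Discussion

The rate obtained in [9] is not optimal in Euclidean space when $\kappa\gg n$. Under the same assumptions on Hadamard manifolds, it is optimal for all $n\le\kappa$, and a smaller step size makes L-SARAH optimal for larger $n$ too. Any momentum scheme or step size schedule that improves on the order $\kappa\log\frac1\varepsilon$ must assume more about the geometry. By (3), formula (2) is also the complexity for relative function error when $\varepsilon\le\min\{1/\kappa,1/40000\}$.

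Theorem 2 also bounds the transient phase of eventually accelerated methods such as [2]. Suppose the curvature lies in $[-1,0]$ and the initial distance is at most $R$, with $R\ge200\kappa$. Applying the theorem at accuracy $\max\{\varepsilon,\kappa^2/R^2\}$ gives a lower bound of $\Omega(\kappa\min\{\log\frac1\varepsilon,\log\frac R\kappa\})$ queries.

The modified metric of Lemma 6 is needed only to make the terms $r_j^2$ globally smooth. Without it, the proof of Theorem 2(a) applies on a product of hyperbolic spaces of different curvatures, to regularized problems $f+\operatorname{dist}(\cdot,x_0)^2$ with $f$ convex and globally $\kappa$-smooth.

Our hard manifold depends on $\kappa$ and $\varepsilon$, and its dimension grows with $\log\frac1\varepsilon$. We do not know whether this growth is necessary. Our constants are also far from sharp, and it remains open whether the exact contraction factor $\frac{\kappa-1}{\kappa+1}$ of gradient descent is optimal.

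## References

[1] A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. In *ICML*, 2015.

[2] K. Ahn and S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. In *COLT*, 2020.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

[4] L. Condat and P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.

[5] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

[6] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *COLT*, 2022.

[7] C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In *COLT*, 2023.

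[8] Y. Demidovich, G. Malinovsky, and P. Richtárik. Streamlining in the Riemannian realm: Efficient Riemannian optimization with loopless variance reduction. arXiv:2403.06677, 2024.

[9] A. El Hanchi. A Lyapunov analysis of loopless SARAH. Note, McGill University.

[10] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In *NeurIPS*, 2021.

[11] A. Han. The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719, 2026.

[12] Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 25:1–86, 2024.

[13] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. In *NeurIPS*, 2018.

[14] H. Kasai, H. Sato, and B. Mishra. Riemannian stochastic recursive gradient algorithm. In *ICML*, 2018.

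[15] J. Kim and I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. In *ICML*, 2022.

[16] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171:167–215, 2018.

[17] B. Li, M. Ma, and G. B. Giannakis. On the convergence of SARAH and beyond. In *AISTATS*, 2020.

[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

[20] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[21] P. Petersen. *Riemannian Geometry*. Springer, third edition, 2016.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

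[23] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

[24] H. Zhang, S. J. Reddi, and S. Sra. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. In *NIPS*, 2016.

[25] J. Zhang, H. Zhang, and S. Sra. R-SPIDER: A fast Riemannian stochastic optimization algorithm with curvature independent rate. arXiv:1811.04194, 2018.
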